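\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\Dinf}{\underline{D}(P_{\bU\bY}\|Q_{\bU\bY})}
\begin{document}

\title{A Short Proof of an Achievable Error Exponent for Distributed Hypothesis Testing with General Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Distributed Hypothesis Testing (DHT), a decoder chooses between two joint distributions of $(\bX,\bY)$ after seeing $\bY$ and a rate-limited description of $\bX$. Adamou, Dupraz, and Matsumoto gave an achievable Type-II error exponent for finite-alphabet sources that need not be stationary or ergodic. This paper gives a short, self-contained proof of their theorem. We select the quantizer that maximizes the probability of accepting the true null hypothesis minus a multiple of a union bound on the Type-II error. Comparing it with the empty quantizer bounds the Type-II error, and comparing it with quantizers that have one more codeword bounds the Type-I error. No random codebook or covering lemma is used. The exponent obtained is never smaller than the original one, has no penalty for the width of the information spectrum, and does not require equal marginals under the two hypotheses. For one non-ergodic source, it is positive at every positive rate while the original exponent is not.
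\end{abstract}

\section{Introduction}
When data collected at a remote node is only needed to make a decision, the node can describe it much more coarsely than reconstruction would require. Distributed hypothesis testing (DHT), studied in~\cite{AC,Han87}, measures the resulting loss. An encoder describes a source $\bX$ at rate $R$, and a decoder that holds side information $\bY$ decides between two joint distributions. The figure of merit is the exponent of the Type-II error when the Type-I error is kept small.

For i.i.d. sources, binning was added to quantization in~\cite{SHA}. Schemes of this kind were studied further in~\cite{RW,Katz,WK,KW}, and~\cite{WW} contains a recent overview. Adamou, Dupraz, and Matsumoto~\cite{ADM} removed the i.i.d. assumption by means of the information spectrum~\cite{HanBook}. Their proof invokes a covering lemma of Iwata and Muramatsu~\cite{IM}, defines three typical sets, and bounds four error events. We know of no other proof of their theorem. The closest short arguments rest on the Poisson matching lemma of Li and Anantharam~\cite{LA}, who applied it to Wyner--Ziv coding. Guo, Salehkalaibar, Draper, and Yu~\cite{Guo} used its generalized form to obtain one-shot bounds for testing against independence.

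In this paper, we prove the theorem of~\cite{ADM} by an extremal argument. A codeword is just a set of values of the side information, and the quantizer is defined as the maximizer of one objective. Both error bounds are read off from its optimality. The codebook size is never specified, the decoder never identifies a codeword, and the auxiliary random variable appears only in the analysis. Apart from the maximization, the finite-length bound uses one union bound and the identity $\int_0^\infty \mathbf{1}\{t\le w\}\,dt=w$.

Several ingredients are borrowed. Drawing a bound from a code that cannot be improved goes back to Feinstein~\cite{Feinstein}, and comparing such a code with a fractional solution is in the spirit of Lov\'asz's covering argument~\cite{Lovasz}. The objective is a Neyman--Pearson Lagrangian with an added cost per codeword. The binning step is standard~\cite{Cover,SHA}, and testing without first decoding the codeword is also the viewpoint of~\cite{WK}. Working with the region under the graph of the test channel, and treating the difference of two information densities as one quantity, are both found in~\cite{LA}. Our contribution is the choice of objective, which lets a single maximization replace the covering step and control both errors.

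Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the result. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:examples} discusses particular sources.

\section{Problem statement}\label{sec:problem}
Logarithms are natural, and $\log(c/0)=+\infty$ for $c>0$.

\subsection{General Sources}
Let $\mathcal{X}$ and $\mathcal{Y}$ be finite alphabets. A pair of general sources is a sequence $(\bX,\bY)=\{(X^n,Y^n)\}_{n\ge1}$ of random variables with values in $\mathcal{X}^n\times\mathcal{Y}^n$. Nothing is assumed about their distributions.

\subsection{Distributed Hypothesis Testing}
The two hypotheses are
\[
H_0:(X^n,Y^n)\sim P_{X^nY^n},\quad H_1:(X^n,Y^n)\sim Q_{X^nY^n}.
\]
In~\cite{ADM}, the second distribution is written $P_{\overline{\bX}^n\overline{\bY}^n}$ and is required to have the same marginals as the first. We do not need this requirement.

\begin{Definition}
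A code with $M_n$ messages consists of two maps $f_n:\mathcal{X}^n\to\{1,\dots,M_n\}$ and $g_n:\{1,\dots,M_n\}\times\mathcal{Y}^n\to\{H_0,H_1\}$. Its Type-I and Type-II error probabilities are
\begin{align*}
\alpha_n&=P\big(g_n(f_n(X^n),Y^n)=H_1\big),\\
\beta_n&=Q\big(g_n(f_n(X^n),Y^n)=H_0\big).
\end{align*}
\end{Definition}

\begin{Definition}
An exponent $\theta$ is achievable at rate $R\ge0$ if, for each $\epsilon>0$, some sequence of codes satisfies $\limsup_n\frac1n\log M_n\le R$, $\alpha_n\le\epsilon$ for all large $n$, and $\limsup_n\frac1n\log\frac1{\beta_n}\ge\theta$.
\end{Definition}

\section{Main result: Error exponent}\label{sec:main}
\subsection{Definitions}
An auxiliary source $\bU=\{U^n\}_{n\ge1}$ is specified by channels $W_n$ from $\mathcal{X}^n$ to finite sets. The same channel acts on $X^n$ under both hypotheses. Dropping the index $n$, the joint distributions are therefore
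\begin{equation}\label{eq:joint}
\begin{aligned}
P_{UXY}(u,x,y)&=W(u|x)P_{XY}(x,y),\\
Q_{UXY}(u,x,y)&=W(u|x)Q_{XY}(x,y).
\end{aligned}
\end{equation}
When $P_Y(y)=0$, we let $P_{U|Y}(\cdot|y)$ be any distribution.

Limits in probability are taken under $H_0$:
\begin{align*}
\text{p-}\limsup Z_n&=\inf\{c: P(Z_n>c)\to0\},\\
\text{p-}\liminf Z_n&=\sup\{c: P(Z_n<c)\to0\}.
\end{align*}
With the index $n$ again implicit, set
\begin{align*}
\overline{I}(\bX;\bU)&=\text{p-}\limsup\frac1n\log\frac{W(U|X)}{P_U(U)},\\
\underline{I}(\bU;\bY)&=\text{p-}\liminf\frac1n\log\frac{P_{U|Y}(U|Y)}{P_U(U)},\\
\overline{I}(\bX;\bU|\bY)&=\text{p-}\limsup\frac1n\log\frac{W(U|X)}{P_{U|Y}(U|Y)},\\
\Dinf&=\text{p-}\liminf\frac1n\log\frac{P_{UY}(U,Y)}{Q_{UY}(U,Y)}.
\end{align*}
We define $\underline{I}(\bX;\bU)$ as in the first line, with $\text{p-}\liminf$ in place of $\text{p-}\limsup$. All five quantities are nonnegative, and the mutual information rates are finite because $\mathcal{X}$ and $\mathcal{Y}$ are finite~\cite{HanBook}.

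\subsection{Achievable error exponent for general sources}
\begin{theorem}\label{th:main}
For general sources on finite alphabets, any rate $R\ge0$, and any auxiliary source $\bU$, let
\begin{equation}\label{eq:new}
\theta^*=\min\big\{R-\overline{I}(\bX;\bU|\bY),\ \Dinf\big\}.
\end{equation}
There are codes with $\lceil e^{nR}\rceil$ messages such that $\alpha_n\to0$ and $\liminf_n\frac1n\log\frac1{\beta_n}\ge\theta^*$. In particular, for $r\le R$, every
\begin{align}
\theta\le\min\big\{&r-\big(\overline{I}(\bX;\bU)-\underline{I}(\bU;\bY)\big),\notag\\
&\Dinf+\underline{I}(\bX;\bU)-\overline{I}(\bX;\bU)\big\}\label{eq:old}
\end{align}
is achievable at rate $R$.
\end{theorem}

The statement about \eqref{eq:old} is Theorem~1 of~\cite{ADM}. In both formulas, the first term accounts for binning and the second for the test itself. Formula \eqref{eq:new} shows that the penalty $\underline{I}(\bX;\bU)-\overline{I}(\bX;\bU)$ can be dropped. We make no claim that \eqref{eq:new} is optimal.

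\section{Proof of Theorem~\ref{th:main}}\label{sec:proof}
We first work at a single blocklength, so that $x$, $y$, and $u$ range over finite sets. Subsections A and B prove the following lemma, and Subsection C lets $n$ grow.

\begin{lemma}\label{lem:one}
Let $P$ and $Q$ be as in \eqref{eq:joint}, let $M\ge1$ be an integer, and let $\lambda,\gamma>0$. Denote by $E$ the set of triples $(u,x,y)$ with
\[
P_{UY}(u,y)\ge\gamma\,Q_{UY}(u,y),\quad M P_{U|Y}(u|y)\ge\gamma\,W(u|x).
\]
Then some code with $M$ messages satisfies
\[
\alpha\le 1-P(E)+2\lambda/\gamma,\qquad \beta\le1/\lambda .
\]
\end{lemma}

\subsection{Coding scheme}
\textit{Quantizer:} A quantizer is any map $\varphi$ that assigns to each $x$ a set $\varphi(x)$ of values of $y$. Write $\mathcal{C}_\varphi$ for the collection of distinct sets in its range, and put
\begin{align*}
a(\varphi)&=P\big(Y\in\varphi(X)\big),\\
b(\varphi)&=Q\big(Y\in\varphi(X)\big)+\frac1M\sum_{A\in\mathcal{C}_\varphi}Q(Y\in A).
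\end{align*}
There are finitely many quantizers. Fix one that maximizes $a(\varphi)-\lambda b(\varphi)$.

\textit{Encoder:} Each $A\in\mathcal{C}_\varphi$ has a label $h(A)\in\{1,\dots,M\}$, to be chosen below. The encoder sends $h(\varphi(x))$.

\textit{Decoder:} The decoder declares $H_0$ if and only if $y$ lies in some $A\in\mathcal{C}_\varphi$ that carries the received label.

\subsection{Error probability analysis}
\textit{Type-I error:} Whatever the labels, $H_0$ is declared when $y\in\varphi(x)$. Hence $\alpha\le1-a(\varphi)$.

Take any set $B$ of values of $x$ and any set $A$ of values of $y$, and redefine $\varphi$ to be $A$ on $B$. This changes $a$ by
\[
P(X\in B,Y\in A)-P\big(X\in B,Y\in\varphi(X)\big).
\]
Since the range gains at most the one member $A$, it raises $b$ by at most $Q(X\in B,Y\in A)+Q(Y\in A)/M$. The objective cannot increase, so
\begin{align}
P(X\in B,Y\in A)\le{}&P\big(X\in B,Y\in\varphi(X)\big)\notag\\
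&+\lambda\,Q(X\in B,Y\in A)\notag\\
&+(\lambda/M)\,Q(Y\in A).\label{eq:rect}
\end{align}
For each $u$ and each $t>0$, apply \eqref{eq:rect} to
\begin{align*}
B&=\{x: W(u|x)\ge t\},\\
A&=\{y: P_{UY}(u,y)\ge\gamma Q_{UY}(u,y),\ MP_{U|Y}(u|y)\ge\gamma t\}.
\end{align*}
Integrate over $t$ and sum over $u$. A given $x$ lies in $B$ for $t\in(0,W(u|x)]$, so the four terms behave as follows.
\begin{itemize}
\item If $(u,x,y)\in E$, then $y\in A$ throughout that interval. The left side thus gives at least
\[
\sum_{(u,x,y)\in E}P_{XY}(x,y)W(u|x)=P(E).
\]
\item The first term on the right gives $a(\varphi)$, because $\sum_uW(u|x)=1$.
\item By the first condition in $A$, the second term gives at most
\[
\lambda\sum_{(u,y):\,P_{UY}\ge\gamma Q_{UY}}Q_{UY}(u,y)\le\frac\lambda\gamma .
\]
\item By the second condition in $A$, the third term gives at most
\[
\frac\lambda M\sum_yQ_Y(y)\sum_u\frac{MP_{U|Y}(u|y)}{\gamma}=\frac\lambda\gamma .
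\]
\end{itemize}
Therefore $P(E)\le a(\varphi)+2\lambda/\gamma$, which is the claimed bound on $\alpha$.

\textit{Type-II error:} Draw the labels independently and uniformly. If $y\notin\varphi(x)$, then $H_0$ is declared only when some $A\in\mathcal{C}_\varphi$ containing $y$ has the same label as $\varphi(x)$. Such an $A$ differs from $\varphi(x)$, so this coincidence has probability $1/M$. By the union bound, the mean of $\beta$ over the labels is at most $b(\varphi)$. Fix labels for which $\beta\le b(\varphi)$.

The constant quantizer $x\mapsto\emptyset$ has $a=b=0$. Maximality then gives $\lambda b(\varphi)\le a(\varphi)\le1$, so $\beta\le1/\lambda$. This proves Lemma~\ref{lem:one}.

\subsection{Error exponent}
Let $\theta<\theta^*$, and use the lemma at blocklength $n$ with $M=\lceil e^{nR}\rceil$, $\lambda=e^{n\theta}$, and $\gamma=n\lambda$. We get $\beta_n\le e^{-n\theta}$ and
\begin{align*}
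\alpha_n\le\frac2n&+P\Big(\frac1n\log\frac{P_{UY}(U,Y)}{Q_{UY}(U,Y)}<\theta+\frac{\log n}n\Big)\\
&+P\Big(\frac1n\log\frac{W(U|X)}{P_{U|Y}(U|Y)}>R-\theta-\frac{\log n}n\Big).
\end{align*}
Both probabilities tend to zero, as $\theta<\Dinf$ and $R-\theta>\overline{I}(\bX;\bU|\bY)$. To reach $\theta^*$ itself, choose $n_1<n_2<\cdots$ so that the codes for $\theta=\theta^*-1/k$ have $\alpha_n\le1/k$ when $n\ge n_k$, and use these codes for $n_k\le n<n_{k+1}$.

Finally, the identity
\[
\log\frac{W}{P_{U|Y}}=\log\frac{W}{P_U}-\log\frac{P_{U|Y}}{P_U}
\]
yields $\overline{I}(\bX;\bU|\bY)\le\overline{I}(\bX;\bU)-\underline{I}(\bU;\bY)$. Since also $r\le R$ and $\underline{I}(\bX;\bU)\le\overline{I}(\bX;\bU)$, the right side of \eqref{eq:old} is at most $\theta^*$. Theorem~\ref{th:main} follows.

\section{Examples}\label{sec:examples}
Nothing in this section is needed for the proof above.

\subsection{i.i.d. sources}
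For i.i.d. sources and a memoryless channel $W$, the law of large numbers turns \eqref{eq:new} into
\[
\min\{R-I(X;U)+I(U;Y),\ D(P_{UY}\|Q_{UY})\}.
\]
This is the expression found in~\cite{ADM} and compared there with~\cite{Katz}. We do not claim to improve on the i.i.d. exponents of~\cite{SHA,KW}.

\subsection{A non-ergodic source}
The gap between \eqref{eq:new} and \eqref{eq:old} can persist after optimizing over $\bU$. Let $\mathcal{X}=\mathcal{Y}=\{0,1,2,3\}$. With probability $1/2$, an event we call $F$, the sequence $X^n$ is uniform on $\{0,1\}^n$. Otherwise it is $(2,\dots,2)$ or $(3,\dots,3)$, with probability $1/4$ each. Under $H_0$, we have $Y^n=X^n$. Under $H_1$, the sequence $Y^n$ is an independent uniform element of $\{0,1\}^n$ on $F$, and is the other constant sequence off $F$. The marginals agree under the two hypotheses.

For $\bU=\bX$, we have $\overline{I}(\bX;\bU|\bY)=0$, and the ratio $P_{UY}/Q_{UY}$ equals $2^n$ on $F$ and $\infty$ off $F$. Theorem~\ref{th:main} therefore gives the exponent $\min\{R,\log2\}$.

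Now take any $\bU$. Off $F$ we have $W(U|X)/P_U(U)\le4$, so $\underline{I}(\bX;\bU)\le0$. Let $V$ be the distribution of $U$ given $F$. Under $H_0$ and given $F$, Markov's inequality shows that $P_U(U)\le nV(U)$ with probability at least $1-1/n$. In that case
\[
\frac{P_{UY}(U,Y)}{Q_{UY}(U,Y)}=\frac{W(U|X)}{V(U)}\le n\,\frac{W(U|X)}{P_U(U)}.
\]
As $P(F)=1/2$, this forces $\Dinf\le\overline{I}(\bX;\bU)$. The second term of \eqref{eq:old} is thus at most zero for every $\bU$.

\subsection{Sources with densities}
The theorem of~\cite{ADM} is stated for finite alphabets, but is also applied there to Gaussian sources. Our proof extends to that setting. Suppose that $P_{XY}$ and $Q_{XY}$ have densities with respect to a product of $\sigma$-finite measures, and that $W(u|x)$ is a jointly measurable density with respect to a $\sigma$-finite measure $\mu$. Replace sums over $u,x,y$ by integrals, and allow only measurable quantizers with finite range. The only step that may fail is the existence of a maximizer.

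Given $\eta>0$, monotone convergence provides a set $K$ of pairs $(u,t)$, of finite positive measure $\kappa$ for $d\mu\,dt$, over which the left side of \eqref{eq:rect} integrates to at least $P(E)-\eta$. The set $K$ does not depend on $\varphi$. Choose $\varphi$ whose objective is nonnegative and within $\eta/\kappa$ of the supremum. The bound on $\beta$ is unchanged, and \eqref{eq:rect} holds with $\eta/\kappa$ added on the right. Integrating over $K$ alone gives Lemma~\ref{lem:one} with $2\eta$ added to the bound on $\alpha$. With $\eta=1/n$, Theorem~\ref{th:main} follows for such sources whenever the mutual information rates in it are finite.

The same argument allows an arbitrary auxiliary alphabet when $\mathcal{X}$ and $\mathcal{Y}$ are finite, since one can take $\mu=\sum_xW(\cdot|x)$.

\section{Conclusion}
The achievable exponent of~\cite{ADM} for general sources follows from the optimality of a single quantizer, together with one application of random binning. The argument also removes the spectral penalty and the assumption of equal marginals. It establishes existence only, and leaves open both the efficient construction of such a quantizer and the determination of the optimal exponent.

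\end{document}
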